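# On Linear Compression in the Two-Stage Approach: ARX Coefficients Identify Analytic Nonlinear Systems under Periodic Noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** Parameter estimation, Nonlinear system identification, Indirect inference, Fisher information.

**Abstract.** For dynamical simulators, the Two-Stage (TS) estimator compresses each record into the coefficients of a linear ARX model. Its analysis has so far assumed that these coefficients determine the parameters, which can be false for a nonlinear system driven by white noise. We prove that it becomes true, almost surely, when a sufficiently long block of the noise is repeated periodically. The result covers open-loop, single-input single-output simulators whose mean response is analytic, has exponentially fading memory, and identifies a parameter in a compact subset of $\mathbb R^d$, globally and locally, up to an output offset. Any ARX$(n_a,n_b)$ fit with $n_b\ge 4d+2n_a+3$ and $n_b$ below the period then gives a consistent and, at interior points, asymptotically normal TS estimator. For $n_a=0$ the factor $4$ is optimal. For $n_a=0$ and white Gaussian output noise, we also find the exact asymptotic cost of compression: the fit keeps all the linear Fisher information, and a fraction of the nonlinear information equal to the ratio of model order to period.

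## 1 Introduction

A simulator can be used to train an estimator before any measurement is taken. In the Two-Stage (TS) approach of Garatti and Bittanti [4,5], each simulated record is compressed into a few numbers, and a regression learns the map from those numbers to the parameter. For dynamical systems, the usual compression is a least-squares ARX fit, even when the simulator is nonlinear.

Lakshminarayanan and Rojas [10] proved consistency and asymptotic normality of TS for i.i.d. data and outlined an extension to ARX compression. Their argument assumes that the parameter is a smooth function of the limiting compressed data. Indirect inference similarly assumes an injective binding function [6]. For a linear fit to a nonlinear system, this is a serious restriction. Under Gaussian excitation, the best linear approximation reduces a static nonlinearity to a gain [2,3]. Indirect inference from that approximation has been developed for particular structures, such as Wiener systems [15].

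General identifiability theorems use other kinds of data. They require $2d+1$ generic measurements of a $d$-dimensional state [1,14], $2d+1$ separate experiments [13], or $2d+1$ random nonlinear features [16,17]. Efficiency has been established for learned nonlinear features of i.i.d. data [8]. These results do not say what the coefficients of one linear fit reveal about a nonlinear system. This paper answers that question for periodically repeated white noise. Our contributions are:

- For single-input single-output simulators with an analytic, fading-memory, identifiable mean response, we prove that the ARX coefficients determine the parameter once $n_b\ge4d+2n_a+3$ and the period is long enough (Theorem 1). The required order does not depend on the memory or the degree of the nonlinearity. Consistency and asymptotic normality of TS follow (Theorems 2 and 3).
- We show that, for $n_a=0$, order $4d-1$ can fail for every periodic input (Proposition 1). The familiar count $2d+1$ therefore essentially doubles.
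- For $n_a=0$ and white Gaussian output noise, we prove that the retained Fisher information tends to $\mathbf I_{\rm lin}+\kappa\,\mathbf I_{\rm nl}$ as the order grows. Here $\kappa$ is the limiting ratio of order to period, and $\mathbf I_{\rm lin}+\mathbf I_{\rm nl}$ is the information in the uncompressed data (Theorem 4).

Section 2 describes the estimator, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** The past of an input $u$ at time $t$ is $x_t=x_t(u)=(u_{t-1},u_{t-2},\dots)$. For a function $F$ of a sequence $x=(x^1,x^2,\dots)$, we write $\partial_kF=\partial F/\partial x^k$. The gradient in $\theta$ is $\nabla$. Constants $c,C>0$ may change from line to line.

### 1.1 Motivation

Let $y_t=\theta_1\sin(\theta_2u_{t-1})+v_t$, where $u$ and $v$ are independent standard Gaussian white noises. In an ARX fit of any order, all coefficients tend to zero except that of $u_{t-1}$, which tends to $\theta_1\theta_2e^{-\theta_2^2/2}$. No second stage can recover both parameters from this limit.

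If one block of the input is repeated, the other coefficients have nonzero limits that depend on the block. These deviations are known as stochastic nonlinear distortions, and are usually averaged out over several input realizations [11]. A simulator driven by the same block reproduces them. We show that they determine the missing parameters.

## 2 Overview of the TS Estimator

### 2.1 Problem setup

Let $\Theta\subset\mathbb R^d$ be compact. In open loop and in steady state, the simulator $\mathcal M(\theta)$ maps a scalar input $u$ to the scalar output
$$y_t=G_\theta(x_t)+v_t .$$
Here $G_\theta(x_t)$ is the mean response given the input. The zero-mean term $v_t$ contains the effects of process and measurement noise, and its law may depend on $u$ and $\theta$. The true system is $\mathcal M(\theta_0)$, with $\theta_0\in\Theta$. The same input, of period $P$, drives the simulator and the true system. Record lengths are multiples of $P$.

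### 2.2 TS estimator and its asymptotic properties

Given a compression $h_N$ of records of length $N$, the estimator has two phases.

1. **Training.** Draw $\tilde\theta_1,\dots,\tilde\theta_m$ independently from a prior with support $\Theta$. Simulate and compress one record for each, and learn a map $g$ from compressed records to parameters.
2. **Implementation.** Apply $g$ to the compressed real record.

As in [10], we let the training length tend to infinity, and then $m$. The resulting estimate from a real record of length $N$ is denoted $\bar\theta_N$. It is *strongly consistent* if $\bar\theta_N\to\theta_0$ almost surely, and *asymptotically normal* if $\sqrt N(\bar\theta_N-\theta_0)$ has a centered Gaussian limit. Both notions are conditional on the input.

## 3 Asymptotic Analysis of the TS Estimator

*First stage.* The compression is the ARX$(n_a,n_b)$ fit with an intercept:
$$h_N=\arg\min_{a,b}\sum_{t=1}^N\Big(y_t+\sum_{i=1}^{n_a}a_iy_{t-i}-b_0-\sum_{k=1}^{n_b}b_ku_{t-k}\Big)^2 .$$
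Its limit under $\mathcal M(\theta)$ is denoted $\xi(\theta)$.

*Second stage.* We use nearest-neighbour regression in the norm $\|z\|_{\mathbf W}=(z^\top \mathbf Wz)^{1/2}$, with $\mathbf W$ positive definite. If $\xi$ is continuous, every limit point of the prediction at $z$ under the two training limits minimizes $\|z-\xi(\theta)\|_{\mathbf W}$, because the training parameters are almost surely dense. We therefore take $\bar\theta_N$ to be a measurable choice of
$$\bar\theta_N\in\arg\min_{\theta\in\Theta}\|h_N-\xi(\theta)\|_{\mathbf W}.\tag{1}$$

### 3.1 Main assumptions

Fix $\lambda\in(0,1)$ and $r\ge0$. Let $\mathcal X$ be the space of sequences with $\|x\|_\lambda=\sum_{k\ge1}\lambda^k|x^k|<\infty$. Call $F:\mathcal X\to\mathbb R$ *admissible* if $F$ and all $\partial_kF$ are continuous and
$$|\partial_kF(x)|\le C\lambda^k(1+\|x\|_\lambda)^r.\tag{2}$$
Call $F$ *analytic* if it is real-analytic on every finite-dimensional subspace of $\ell^1$.

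**Assumption 1 (input).** The variables $w_t$, $t\in\mathbb Z$, are i.i.d. with zero mean, unit variance and all moments finite. Their density is bounded, and positive near $0$. The input $u$ is the $P$-periodic sequence that equals $w$ for $-P/2<t\le P/2$.

**Assumption 2 (fading memory).** For $\theta$ in a neighbourhood of $\Theta$, the function $G_\theta$ and the components of $\nabla G_\theta$ are admissible with a common constant $C$. They and their first partial derivatives in $\theta$ and $x$ are jointly continuous.

**Assumption 3 (analyticity).** For $\theta\in\Theta$, these functions are analytic.

**Assumption 4 (identifiability).** For distinct $\theta,\theta'\in\Theta$, the function $G_\theta-G_{\theta'}$ is not constant. For $\theta\in\Theta$ and $\eta\ne0$, the function $\eta^\top\nabla G_\theta$ is not constant.

**Assumption 5 (noise).** For each periodic input and each $\theta$, the blocks $(v_{jP+1},\dots,v_{jP+P})$ form a stationary, geometrically strongly mixing sequence, with zero mean, nonsingular covariance and finite sixth moments. The moments $\mathbb E[v_sv_t]$ are $C^1$ in $\theta$.

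Three comments on these assumptions follow.

1. Assumption 1 allows Gaussian and uniform noise.
2. Assumptions 2 and 3 cover smoothly parameterized finite Volterra series. They also cover Wiener, Hammerstein and Wiener–Hammerstein models with exponentially stable linear blocks and analytic static maps whose derivatives grow at most polynomially.
3. Assumption 4 concerns only the simulator and makes no reference to the compression. It excludes parameters that affect only the noise or only the output offset.

### 3.2 Consistency of the TS estimator

An ARX fit sees the mean response through the cross-correlations
$$R_k(F,u)=\sum_tF(x_t)\,u_{t-k},\qquad k\ge1 .$$
The sum runs over $\mathbb Z$ if $u\in\ell^1(\mathbb Z)$, and over one period if $u$ is periodic. These correlations can satisfy linear relations that hold for every input. For example, $R_2(F,u)=0$ for all $u$ when $F(x_t)=u_{t-1}-u_{t-3}$. The space of such relations is
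$$V_n(F)=\Big\{c\in\mathbb R^n:\ \sum_{k=1}^nc_kR_k(F,u)=0\ \text{ for all }u\in\ell^1(\mathbb Z)\Big\}.$$
The key step is that a causal analytic system can satisfy only about $n/2$ independent relations.

**Lemma 1.** If $F$ is admissible, analytic and not constant, then $\operatorname{codim}V_n(F)\ge n/2-1$.

*Proof.* See Appendix A.1. ∎

**Theorem 1 (ARX coefficients determine the parameter).** Let Assumptions 1–5 hold and fix $n_a\ge0$. For almost every realization of $w$ there is a $P_0$ with the following property. If $P\ge P_0$ and
$$4d+2n_a+3\le n_b<P,$$
then $h_N\to\xi(\theta)$ almost surely, and $\xi$ is $C^1$, injective on $\Theta$, and has a Jacobian of rank $d$ on $\Theta$.

The limits for $\theta\ne\theta'$ remain distinct if the two systems have unrelated noise models satisfying Assumption 5.

*Proof.* See Appendix A.2. ∎

**Theorem 2 (Strong consistency).** In the setting of Theorem 1, $\bar\theta_N\to\theta_0$ almost surely, for every $\theta_0\in\Theta$.

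*Proof.* By (1), $\|\xi(\bar\theta_N)-\xi(\theta_0)\|_{\mathbf W}\le2\|h_N-\xi(\theta_0)\|_{\mathbf W}\to0$. A continuous injection on a compact set has a continuous inverse. ∎

The next result shows that the repetition cannot be dropped and the factor $4$ cannot be lowered.

**Proposition 1.** There are simulators satisfying Assumptions 2–5, with white Gaussian $v$, that have the following properties.

(a) With $d=1$ and the unrepeated input $u=w$, the limiting ARX coefficients of every order are independent of $\theta$.

(b) With any given $d$, the map $\xi$ is not injective for $n_a=0$ and $n_b\le4d-1$, for any periodic input that makes the fit well defined.

*Proof.* See Appendix A.3. ∎

### 3.3 Asymptotic normality of the TS estimator

**Theorem 3 (Asymptotic normality).** In the setting of Theorem 1, let $\theta_0$ be interior to $\Theta$, and let $\mathbf D$ be the Jacobian of $\xi$ at $\theta_0$. Then $\sqrt N(h_N-\xi(\theta_0))\xrightarrow{d}\mathcal N(0,\mathbf\Sigma)$ for some $\mathbf\Sigma$, and
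$$\sqrt N(\bar\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\mathbf K\mathbf\Sigma\mathbf K^\top),\qquad\mathbf K=(\mathbf D^\top\mathbf W\mathbf D)^{-1}\mathbf D^\top\mathbf W .$$

*Proof.* See Appendix A.4. ∎

### 3.4 Information retained by the first stage

Let $n_a=0$ and $n_b=n<P$, and let the $v_t$ be i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma$ independent of $\theta$. Let $\mathbf U$ have rows $(1,u_{t-1},\dots,u_{t-n})$ and let $\mathbf\Psi$ have rows $\nabla G_\theta(x_t)^\top$, for $t=1,\dots,P$. Write $\mathbf\Pi$ for the orthogonal projection onto the range of $\mathbf U$.

Then $h_N$ is Gaussian with covariance $\sigma^2(P/N)(\mathbf U^\top\mathbf U)^{-1}$, and its mean has Jacobian $(\mathbf U^\top\mathbf U)^{-1}\mathbf U^\top\mathbf\Psi$. Its Fisher information per sample is therefore
$$\mathbf J_{n,P}(\theta)=\frac{\mathbf\Psi^\top\mathbf\Pi\mathbf\Psi}{\sigma^2P}.$$
With $\mathbf W=\mathbf U^\top\mathbf U$, the covariance in Theorem 3 equals $\mathbf J_{n,P}(\theta_0)^{-1}$.

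Put $\psi=\nabla G_\theta(w_{-1},w_{-2},\dots)$. The uncompressed white-noise experiment has information $\mathbf I=\sigma^{-2}\mathbb E[\psi\psi^\top]$ per sample. Split it as
$$\mathbf I_{\rm lin}=\sigma^{-2}\Big(\mathbb E[\psi]\,\mathbb E[\psi]^\top+\sum_{k\ge1}\mathbb E[\psi w_{-k}]\,\mathbb E[\psi w_{-k}]^\top\Big),\qquad\mathbf I_{\rm nl}=\mathbf I-\mathbf I_{\rm lin}.$$

**Theorem 4 (Retained information).** In this setting, let Assumptions 1 and 2 hold. If $n,P\to\infty$ with $n/P\to\kappa\in[0,1]$, then for each $\theta\in\Theta$,
$$\mathbf J_{n,P}(\theta)\longrightarrow\mathbf I_{\rm lin}(\theta)+\kappa\,\mathbf I_{\rm nl}(\theta)\quad\text{in probability.}$$

*Proof.* See Appendix A.5. ∎

The fraction $\kappa$ is the same for every nonlinearity, parameter direction and input law allowed by the assumptions. Under Assumptions 1–4 and for $\kappa>0$, the asymptotic covariance of TS tends to $(\mathbf I_{\rm lin}+\kappa\mathbf I_{\rm nl})^{-1}$. If $\mathbf I_{\rm nl}\ne0$, this is the Cramér–Rao bound $\mathbf I^{-1}$ exactly when $\kappa=1$.

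The lag columns of $\mathbf U$ form a partial random circulant matrix, a standard device for random projection [9]. The difficulty here is that the projected matrix $\mathbf\Psi$ is itself a function of the noise that generates $\mathbf U$.

### 3.5 Discussion on the non-analytic case

Without analyticity we obtain the same conclusions, but with an order that may depend on the simulator.

**Proposition 2.** Let Assumptions 1, 2, 4 and 5 hold, with an input density that is positive everywhere. Then Theorems 1–3 hold with $4d+2n_a+3$ replaced by a finite number depending on $G$, $\Theta$ and $n_a$.

*Proof.* See Appendix A.6. ∎

## 4 Numerical Illustration of the Asymptotic Results

Consider the system of Section 1.1 on $\Theta=[1/2,2]^2$. By Theorem 1, a fit with $n_a=0$ and $n_b=11$ identifies both parameters once the period is long enough. At $\theta_0=(1,1)$ we have $\psi=(\sin w_{-1},\,w_{-1}\cos w_{-1})^\top$, and Gaussian integration gives
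$$\mathbf I=\begin{pmatrix}(1-e^{-2})/2&e^{-2}\\ e^{-2}&(1-3e^{-2})/2\end{pmatrix},\qquad\mathbf I_{\rm lin}=\begin{pmatrix}e^{-1}&0\\0&0\end{pmatrix}.$$
The table lists the limiting variances of $\sqrt N(\bar\theta_N-\theta_0)$ given by Theorem 4. They are evaluated from the formula, not by simulation.

| $\kappa$ | 0.1 | 0.25 | 0.5 | 1 (Cramér–Rao) |
|---|---|---|---|---|
| $\theta_1$ | 2.72 | 2.71 | 2.71 | 2.70 |
| $\theta_2$ | 34.2 | 14.0 | 7.30 | 3.93 |

The amplitude is estimated almost efficiently throughout. To first order, the frequency is visible only through the distortions, and its variance scales roughly as $1/\kappa$.

## 5 Conclusions

Under periodically repeated white noise, a linear ARX fit of order about $4d$ (plus $2n_a$) determines the parameters of any simulator satisfying Assumptions 2–5. For this class, the identifiability of the compressed data no longer has to be assumed. When $n_a=0$ and the output noise is white and Gaussian, the ratio of order to period determines the statistical cost.

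Several questions remain. Our proof gives no explicit value of $P_0$. For $n_a=0$, the smallest order that works for every such simulator is located only between $4d$ and $4d+3$. Theorem 4 does not cover $n_a>0$.

## Appendix A: Proofs of Technical Results

### A.1 Proof of Lemma 1

Shift time by one step and write $F_t(u)=F(u_t,u_{t-1},\dots)$. For a polynomial $c(z)=\sum_kc_kz^k$, put $(cu)_t=\sum_kc_ku_{t-k}$. Then $V=V_n(F)$ is a space of polynomials of degree less than $n$, and
$$\sum_tF_t(u)(cu)_t=0\qquad(c\in V,\ u\in\ell^1).\tag{3}$$
Replacing $u$ by $\varepsilon u$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that the constant $F(0)$ also satisfies (3). Subtracting it, we may assume $F(0)=0$.

Let $\rho=\operatorname{codim}V$ and suppose that $n\ge2\rho+3$. We show that $F=0$. Put $L=n-1-\rho\ge\rho+2$.

**Step 1: multiples in $V$.** Let $\deg q\le L$ and $\deg p\le\rho$. The condition $pq\in V$ consists of $\rho$ linear equations in the $\rho+1$ coefficients of $p$, and these equations are linear in $q$. Solve them over the rational functions of $q$, clear denominators, and take a nonzero homogeneous component. This gives a homogeneous polynomial map $q\mapsto p_q$, not identically zero, such that $c_q:=p_q\,q\in V$ for every $q$.

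**Step 2: a storage function.** For $u$ summable towards $-\infty$, define
$$\Phi_t(c,u)=\sum_{s\le t}F_s(u)(cu)_s .$$
This is a storage function in the sense of [18]. We claim that
$$q(0)>0\ \text{ and }\ (qu)_s=0\text{ for }t-\rho<s\le t\quad\Longrightarrow\quad\Phi_t(c_q,u)=0.\tag{4}$$

Suppose first that $q$ has no zeros in the closed unit disc. Redefine $u$ after time $t$ by the recursion $qu=0$. The new input is in $\ell^1$ and has $(c_qu)_s=0$ for $s>t$. By causality, the terms with $s\le t$ are unchanged. Hence (3) gives (4).

For general $q$, fix $u_s$ for $s\le t-\rho$. The hypothesis of (4) determines the next $\rho$ inputs as analytic functions of $q$ on the half-space $q(0)>0$. So $\Phi_t(c_q,u)$ is analytic in $q$ there. It vanishes near $q=1$, hence on the whole half-space.

**Step 3: a base input.** Take $q(z)=\prod_{i=1}^L(z_i-z)$ with distinct $z_i\in(0,1)$, and put $p=p_q$. We can choose the $z_i$ so that $p\neq0$ and
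$$p\big(z_1^{-k_1}\cdots z_L^{-k_L}\big)\ne0\quad\text{for all }k\in\mathbb N_0^L\text{ whose entries are not all equal}.\tag{5}$$

To see this, regard $p$ as a polynomial of degree at most $\rho$ over the field $\mathbb R(z_1,\dots,z_L)$. It is nonzero by homogeneity, and its coefficients are symmetric in the $z_i$. If the expression in (5) vanished identically for some $k$, it would do so for every permutation of $k$. That would give at least $L>\rho$ distinct roots. Thus only a null set of $(z_i)$ is excluded.

Let $u^0_t=\sum_{i=1}^{L-1}\alpha_iz_i^{-t}$, with all $\alpha_i\ne0$. Then $qu^0=0$. On polynomials $q'$ of degree at most $L$, define the linear forms
$$\ell_t(q')=(q'u^0)_t=\sum_{i=1}^{L-1}\alpha_iz_i^{-t}q'(z_i).$$
The values $q'(z_i)$ are arbitrary and $L-1\ge\rho+1$. By the Vandermonde determinant, $\ell_t,\dots,\ell_{t-\rho}$ are linearly independent for every $t$.

**Step 4: a recursion.** Let $u^\varepsilon=u^0+\varepsilon\tilde u$, where $\tilde u$ is finitely supported. Suppose that, for some integer $\nu\ge0$ and all $t$, the limits
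$$g_t=\lim_{\varepsilon\to0}\varepsilon^{-\nu}F_t(u^\varepsilon),\qquad\varphi_t=\lim_{\varepsilon\to0}\varepsilon^{-\nu}\Phi_t(\cdot,u^\varepsilon)$$
exist. Writing $p(z)=\sum_jp_jz^j$, we claim that
$$\sum_{j=0}^\rho p_j\,g_{t+j}=0\quad\text{for all }t.\tag{6}$$

Let $\dot c_q[q']$ denote the derivative of $q\mapsto c_q$ in the direction $q'$. By Step 3, the subspace
$$W^\varepsilon=\{q':(q'u^\varepsilon)_s=0\text{ for }t-\rho<s\le t\}$$
depends continuously on $\varepsilon$ near $0$, and $q\in W^0$. Given $q'\in W^0$, choose $q_\varepsilon,q'_\varepsilon\in W^\varepsilon$ tending to $q,q'$. Differentiating (4) within $W^\varepsilon$ gives $\Phi_t(\dot c_{q_\varepsilon}[q'_\varepsilon],u^\varepsilon)=0$. Dividing by $\varepsilon^\nu$ and passing to the limit gives $\varphi_t(\dot c_q[q'])=0$.

The linear form $q'\mapsto\varphi_t(\dot c_q[q'])$ thus vanishes on $W^0$. It therefore equals $\sum_{j=0}^{\rho-1}\beta_j(t)\ell_{t-j}$ for some numbers $\beta_j(t)$.

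By the definition of $\Phi_t$, we have $\varphi_t(c)-\varphi_{t-1}(c)=g_t(cu^0)_t$. Also, $\dot c_q[q']$ is $pq'$ plus a multiple of $q$, so $(\dot c_q[q']u^0)_t=\sum_jp_j\ell_{t-j}(q')$. Comparing coefficients of the independent forms $\ell_{t-j}$ yields
$$\beta_j(t)-\beta_{j-1}(t-1)=p_jg_t\qquad(0\le j\le\rho),$$
where $\beta_{-1}=\beta_\rho=0$. Replace $t$ by $t+j$ and sum over $j$. The left side telescopes to zero, which proves (6).

**Step 5: conclusion.** The function $H(\alpha)=F_0(u^0)$ is analytic on $\mathbb R^{L-1}$, and $F_t(u^0)=H\big((\alpha_iz_i^{-t})_i\big)$. Apply (6) with $\tilde u=0$ and $\nu=0$. By continuity, for all $\alpha$,
$$\sum_jp_jH\big((\alpha_iz_i^{-j})_i\big)=0.$$
Each Taylor coefficient $H_k$ of $H$ therefore satisfies $H_k\,p(z_1^{-k_1}\cdots z_{L-1}^{-k_{L-1}})=0$. By (5) with $k_L=0$, we get $H_k=0$ for $k\ne0$. Since $H(0)=0$, it follows that $F_t(u^0)=0$ for all $t$.

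Now fix any finitely supported $\tilde u$. Suppose that $F_t(u^\varepsilon)=O(\varepsilon^\nu)$ for all $t$, as we have just shown for $\nu=1$. Before the support of $\tilde u$ we have $F_t(u^\varepsilon)=0$, so $\Phi_t$ is a finite sum and Step 4 applies. The sequence $g$ vanishes for very negative $t$ and satisfies the nontrivial recursion (6), so $g=0$.

By induction, all Taylor coefficients of $F_t(u^\varepsilon)$ in $\varepsilon$ vanish. Analyticity gives $F_0(u^0+\tilde u)=0$. The pasts of these inputs are dense in $\mathcal X$, so $F=0$. ∎

### A.2 Proof of Theorem 1

We use the transversality scheme of [1,13,14], with the rank supplied by Lemma 1. Put $K=2d+n_a$ and $n=2K+3$. For this $n$, Lemma 1 gives codimension at least $K+1$.

**Step 1: a compact family.** Consider triples $(\theta,\theta',\eta)$ with $\theta,\theta'\in\Theta$, $|\eta|=1$ and $\theta-\theta'=|\theta-\theta'|\,\eta$. They form a compact set. Define
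$$S=\frac{G_\theta-G_{\theta'}}{|\theta-\theta'|}\quad(\theta\ne\theta'),\qquad S=\eta^\top\nabla G_\theta\quad(\theta=\theta').$$
Near the diagonal, $S=\int_0^1\eta^\top\nabla G_{\theta'+s(\theta-\theta')}\,ds$. So $S$ and $\partial_kS$ are jointly continuous in the triple and in $x$.

For $A=(a_0,\dots,a_{n_a})$, define $(AS)(x_t)=\sum_ia_iS(x_{t-i})$. Let $\mathcal F$ be the family of functions $AS$ with $|A|=1$, indexed by this compact set of parameters.

Each member of $\mathcal F$ is admissible and analytic, and none is constant. Indeed, $S$ is not constant by Assumption 4. If $j$ is the first coordinate on which $S$ depends and $a_i$ is the first nonzero entry of $A$, then $AS$ depends on coordinate $i+j$.

**Step 2: rank for long periods.** Choose $\tau<1$ with $\lambda<\tau^{r+1}$. Let $\mathcal U$ be the space of two-sided sequences with finite norm $\sup_t\tau^{|t|}|u_t|$. Define $E(F,u)\in\mathbb R^n$ by
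$$E_k(F,u)=F(x_k)+\sum_{j\ge1}\partial_jF(x_j)\,u_{j-k}.$$
By (2), the series converges uniformly on bounded subsets of $\mathcal U$. Thus $E$ is continuous on $\mathcal F\times\mathcal U$. For finitely supported or periodic inputs,
$$\frac{\partial R_k(F,u)}{\partial u_s}=E_k(F,u_{s+\cdot}).\tag{7}$$

Let the input density be positive on $(-\delta,\delta)$. Call a finitely supported sequence *small* if its entries lie in this interval. If $c$ is orthogonal to $E(F,u)$ for all small $u$, then (7) shows that $\sum_kc_kR_k(F,u)=0$ for all small $u$. This identity extends to finitely supported $u$ by analyticity, and to $\ell^1$ by dominated convergence. So $c\in V_n(F)$.

By Lemma 1, each $F\in\mathcal F$ therefore has $K+1$ small inputs at which the vectors $E(F,\cdot)$ are independent. Independence persists under small changes of $F$ and of these inputs. By compactness, there are finitely many open balls in $\mathcal U$, centered at small sequences, with the following property. If every ball contains a shift of the periodic input $u$, then for all $F\in\mathcal F$ the Jacobian of $(R_k(F,u))_{k\le n}$ with respect to $u\in\mathbb R^P$ has rank at least $K+1$. Call such an input *rich*.

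For a small $u^*$ and $\varepsilon>0$, the events $\{|w_t-u^*_t|<\varepsilon\tau^{-|t|}\}$ are independent and have positive probability. The probabilities of their complements are summable. So $w$ lies in each ball with positive probability, and by ergodicity each ball almost surely contains a shift of $w$. Since $w_t=o(|t|)$ almost surely, the periodic input tends to $w$ in $\mathcal U$ as $P\to\infty$. Hence it is almost surely rich for all large $P$.

**Step 3: a null set.** Fix $P$ and take $a_0=1$. Consider the two systems of equations
$$R_k\big(A(G_\theta-G_{\theta'}),u\big)=0\quad(k\le n),\qquad\theta\ne\theta',\tag{8}$$
$$R_k\big(A\,\eta^\top\nabla G_\theta,u\big)=0\quad(k\le n),\qquad\eta\ne0,\tag{9}$$
with $\theta,\theta'\in\Theta$. Each is a $C^1$ system in $u\in\mathbb R^P$ and $K$ further real unknowns.

Near a solution with rich $u$, some $K+1$ of the equations have independent gradients. They define a $C^1$ manifold of dimension $P-1$, whose projection to $\mathbb R^P$ is a null set. Countably many such neighbourhoods cover all these solutions. Since the input block has a density, almost surely neither (8) nor (9) has a solution once $P$ is large.

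**Step 4: the ARX limit.** Almost surely, all discrete Fourier coefficients of $u$ are nonzero. As $n_b<P$, the constant and the $n_b$ lagged inputs are then linearly independent. Together with the nonsingular noise covariance, this makes the period-averaged second-moment matrix of the regressors positive definite. By the ergodic theorem, $h_N\to\xi(\theta)$, the solution of the limiting normal equations. This solution is $C^1$ by Assumptions 2 and 5.

Since $v_t$ has zero mean, the normal equations for the input regressors read
$$R_k(AG_\theta,u)=\sum_{t=1}^P\Big(b_0+\sum_{j=1}^{n_b}b_ju_{t-j}\Big)u_{t-k},\qquad k\le n_b,\tag{10}$$
where $(a,b)=\xi(\theta)$ and $A=(1,a)$. They have this form for every noise model.

If $\theta\ne\theta'$ gave the same $(a,b)$, subtracting their equations (10) would give a solution of (8). If the derivative of $\xi$ vanished in a direction $\eta\ne0$, differentiating (10) would give a solution of (9). Step 3 excludes both. ∎

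### A.3 Proof of Proposition 1

(a) Let $G_\theta(x_t)=\theta f(u_{t-1})$ for $\theta\in[1,2]$, where $f$ is the monic quadratic orthogonal to $1$ and $u$ under the input law. Then $y_t$ has zero mean and is uncorrelated with all past inputs and outputs. Every limiting ARX coefficient is zero.

(b) Put $\rho=2d$ and $\phi_t=(1,u_{t-\rho-1},\dots,u_{t-2\rho+1})^\top\in\mathbb R^\rho$. Let $\mu_0(t),\dots,\mu_\rho(t)$ be the signed maximal minors of the matrix $[\phi_t\ \cdots\ \phi_{t+\rho}]$, so that $\sum_j\mu_j(t)\phi_{t+j}=0$. They are polynomials in $u_{t-1},\dots,u_{t-2\rho+1}$. The minor $\mu_\rho$ is not identically zero, as one sees by taking $u$ to be a sum of $\rho-1$ distinct nonconstant exponentials.

For $i=1,\dots,2d+1$, define
$$G^{(i)}(x_t)=\sum_{j=0}^\rho\chi^{(i)}_{t-j}\,\mu_j(t-j),\qquad\chi^{(i)}_t=\sin(u_{t-2\rho-i})\exp\Big(-\sum_{k=1}^{2\rho-1}u_{t-k}^2\Big).$$
These functions are admissible and analytic. They are linearly independent modulo constants, because $G^{(i)}$ depends on $u_{t-3\rho-i}$ and its predecessors do not. Over a period,
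$$\sum_tG^{(i)}(x_t)\phi_t=\sum_t\chi^{(i)}_t\sum_j\mu_j(t)\phi_{t+j}=0.$$
Only the $2d$ lags $1,\dots,\rho$ remain. So for every periodic input there is a nonzero $\beta\in\mathbb R^{2d+1}$ such that $\sum_i\beta_iG^{(i)}$ is orthogonal to the constant and to all lags up to $4d-1$.

It remains to build a family whose differences point in every direction. For a unit vector $e\in\mathbb R^{2d+1}$, split $e^\perp$ into two orthogonal $d$-planes with closed unit discs $B$ and $B'$. The differences between points of $e+B'$ and points of $B$ cover a neighbourhood of the direction $e$. Finitely many such pairs cover all directions. Translate the pairs so that they are disjoint.

Let $\Theta$ be a disjoint union of closed balls in $\mathbb R^d$, and let $\beta(\theta)$ map them affinely and bijectively onto these discs. The simulator $G_\theta=\sum_i\beta_i(\theta)G^{(i)}$ satisfies Assumptions 2–4. For every periodic input, some nonzero difference $\beta(\theta)-\beta(\theta')$ is parallel to the vector $\beta$ found above, and then $\xi(\theta)=\xi(\theta')$. ∎

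### A.4 Proof of Theorem 3

The vector $h_N$ is a smooth function of period averages of terms at most quadratic in the noise. These terms form a stationary, geometrically strongly mixing sequence with finite third moments, so they obey the central limit theorem [7]. The delta method gives the first claim.

By Theorem 2, $\bar\theta_N$ is eventually interior to $\Theta$. The first-order condition in (1) then gives
$$(\mathbf D+o(1))^\top\mathbf W\big[h_N-\xi(\theta_0)-(\mathbf D+o(1))(\bar\theta_N-\theta_0)\big]=0 .$$
Since $\mathbf D$ has rank $d$, we obtain $\bar\theta_N-\theta_0=(\mathbf K+o(1))(h_N-\xi(\theta_0))$ almost surely. Slutsky's theorem gives the second claim. ∎

### A.5 Proof of Theorem 4

Indices are taken modulo $P$, and $Z$ denotes the cyclic delay. Let $u^c\in\mathbb R^P$ be $u$ minus its average. Put $U_c=[Zu^c\ \cdots\ Z^nu^c]$, and let $\Pi_c$ project onto its range. Then $\mathbf\Pi=\mathbf 1\mathbf 1^\top/P+\Pi_c$.

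**Lemma 2.** If $\kappa<1$, then with probability tending to one,
$$\sigma_{\min}(U_c)\ge cP^{2/5}\qquad\text{and}\qquad|\operatorname{tr}(\Pi_cZ^j)|\le6|j|\log P\quad(j\ne0).$$

*Proof.* Put $\hat u_j=P^{-1/2}\sum_tu_te^{-2\pi ijt/P}$. For $b\in\mathbb R^n$, put $B_j=\sum_kb_ke^{-2\pi ijk/P}$. Then
$$\|U_cb\|^2=\sum_{j\ne0}|\hat u_j|^2|B_j|^2,\qquad\sum_j|B_j|^2=P\|b\|^2.$$
Call $j$ *bad* if $j=0$ or $|\hat u_j|\le P^{-1/10}$, and *good* otherwise.

We use [12, Theorem 1.1]: if a vector has independent coordinates with densities bounded by $M$, then its orthogonal projection onto a $k$-dimensional subspace has density at most $(CM)^k$. Any 14 distinct frequencies include six that differ from $0$ and $P/2$ and are pairwise non-conjugate. These give twelve orthogonal real coordinates, so all 14 are bad with probability $O(P^{-6/5})$. For any fixed $L$, a union bound shows that, with probability tending to one, every window $[j-L,j+L]$ contains at most 13 bad frequencies.

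Fix $\kappa'\in(\kappa,1)$ and $f\in C_c^\infty(\kappa',1)$ with integral one. Let $\vartheta(x)=\int f(s)e^{2\pi isx}ds$. For any polynomial $Q$, the Fourier transform of $\vartheta Q$ is also supported in $(\kappa',1)$. When $n\le\kappa'P$, Poisson summation therefore gives
$$\sum_{l\in\mathbb Z}\vartheta(l)Q(l)B_{j+l}=0.$$
Put $\omega_l=|\vartheta(l)|(1+|l|)^{12}$, and choose $L$ with $\sum_{|l|>L}\omega_l\le1/2$. For a bad $j$, take $Q(x)=\prod(1-x/l)$ over those $0<|l|\le L$ for which $j+l$ is bad. Then
$$|B_j|\le\sum_{l:\ j+l\text{ good}}\omega_l|B_{j+l}|+\sum_{|l|>L:\ j+l\text{ bad}}\omega_l|B_{j+l}|.$$
Young's inequality gives $\|B\|_{\ell^2(\rm bad)}\le C\|B\|_{\ell^2(\rm good)}$. Hence $\|U_cb\|^2\ge cP^{-1/5}P\|b\|^2$, which is the first claim.

For the second, it suffices to take $j>0$. Let $T$ be the restriction of $\Pi_cZ$ to the range of $U_c$. It is a contraction. The operators $T^j$ and $\Pi_cZ^j$ agree on $Z^ku^c$ for $1\le k\le n-j$, so their traces differ by at most $2j$.

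In the basis $(Z^ku^c)$, the operator $T$ is a companion matrix. Its last column has norm at most $\|u^c\|/\sigma_{\min}(U_c)$, which is at most $P$ with probability tending to one. Thus $\det(I-zT)$ has modulus at most $P^2$ in the open unit disc, and it has no zeros there. The function
$$\log\det(I-zT)=-\sum_{j\ge1}\operatorname{tr}(T^j)\,z^j/j$$
vanishes at $0$ and has real part at most $2\log P$. By Carathéodory's inequality, its Taylor coefficients have modulus at most $4\log P$. ∎

**Lemma 3.** Let $\kappa<1$ and $\zeta_t=H(u_{t-1},\dots,u_{t-M})$. Suppose that $H$ has polynomial growth and, under the input law, is orthogonal to the constants and to each of its arguments. Then $\zeta^\top\Pi_c\zeta/P\to\kappa\,\mathbb E[\zeta_0^2]$ in probability.

*Proof.* We use a block version of the leave-one-out method of random matrix theory. Write $\Pi(U)$ for the projection onto the range of $U$. If $s=\sigma_{\min}(U)>0$, there is a linear map $\mathcal D$ such that, for all $\Delta$,
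$$\|\Pi(U+\Delta)-\Pi(U)\|\le\frac{C\|\Delta\|}{s},\qquad\|\Pi(U+\Delta)-\Pi(U)-\mathcal D\Delta\|\le\frac{C\|\Delta\|^2}{s^2}.\tag{11}$$
To see this, orthonormalize the columns of $U$. When $\|\Delta\|\le s/10$, expand the projection formula in a Neumann series. Otherwise, both bounds follow from $\|\Pi\|\le1$ and $\|\mathcal D\Delta\|\le C\|\Delta\|/s$.

Put $\gamma_j=\mathbb E[\zeta_0\zeta_j]$ and
$$X=\frac1P\Big(\zeta^\top\Pi_c\zeta-\sum_{|j|<M}\gamma_j\operatorname{tr}(\Pi_cZ^j)\Big).$$
By Lemma 2, it suffices to prove that $X\to0$ in probability. Let $\chi(x)=\max(-1,\min(x,1))$. Let $\zeta'$ be $\zeta$ with the entries $|j|<M$ set to zero, and put $Y=(\Pi_c\zeta')_0$. Invariance under cyclic shifts gives
$$\mathbb E[X\chi(X)]=\mathbb E[\zeta_0Y\chi(X)]+\sum_{|j|<M}\mathbb E\big[(\zeta_0\zeta_j-\gamma_j)(\Pi_c)_{0j}\chi(X)\big].\tag{12}$$

Set the inputs in a fixed finite block $\mathcal B$ to zero, and mark the resulting quantities by $\circ$. The matrix $U_c-U_c^\circ$ is linear in these inputs and has norm at most $\sum_{i\in\mathcal B}|u_i|$. Also, $\|\zeta-\zeta^\circ\|$ is bounded in probability. By Lemma 2 and (11), both $\|\Pi_c-\Pi_c^\circ\|$ and $X-X^\circ$ tend to zero in probability.

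For the sum in (12), let $\mathcal B$ contain all inputs that enter some $\zeta_j$ with $|j|<M$. Replacing the bounded factor $(\Pi_c)_{0j}\chi(X)$ by its $\circ$ version changes the expectation by $o(1)$. The new expectation is zero by independence.

For the first term, take $\mathcal B=\{-M,\dots,-1\}$. Then $\zeta'$ depends only on $u^\circ$. Expand $\Pi_c$ around $\Pi_c^\circ$ by (11). Given $u^\circ$, the constant and linear terms are orthogonal to $\zeta_0$, so
$$\big|\mathbb E[\zeta_0Y\mid u^\circ]\big|\le\frac{C\|\zeta'\|}{\sigma_{\min}(U_c^\circ)^2}=O_{\mathbb P}(P^{-3/10}).$$
Shift invariance gives $\mathbb E[(\Pi_c\zeta)_0^2]\le\gamma_0$, so $Y$ is bounded in $L^2$ and $\zeta_0Y$ is uniformly integrable. The conditional expectation therefore tends to zero in $L^1$. Uniform integrability also lets us replace $\chi(X)$ by $\chi(X^\circ)$, so the first term of (12) tends to zero.

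Thus $\mathbb E[X\chi(X)]\to0$, which implies $X\to0$ in probability. ∎

We now prove the theorem. By polarization, it suffices to treat a scalar sensitivity $F=\eta^\top\nabla G_\theta$. Write $f_t=F(x_t)$.

Suppose first that $F$ has finite memory $M$. Let $H$ be $F$ minus its $L^2$ projection onto the affine functions, and put $\zeta_t=H(x_t)$. For $n\ge M$, the vector $f-\zeta$ lies in the range of $\mathbf\Pi$. Hence
$$\|\mathbf\Pi f\|^2=\|f\|^2-\|\zeta\|^2+(\mathbf 1^\top\zeta)^2/P+\zeta^\top\Pi_c\zeta.$$
For $\kappa<1$, the law of large numbers and Lemma 3 give
$$\|\mathbf\Pi f\|^2/P\longrightarrow\mathbb E[F^2]-\mathbb E[H^2]+\kappa\,\mathbb E[H^2],$$
which is the claimed limit. The case $\kappa=1$ follows because $\|\mathbf\Pi f\|$ increases with $n$ and is at most $\|f\|$.

For general $F$, set the coordinates beyond $M$ to zero. By (2) and the moment assumption, this changes $f_t$ by $O(\lambda^M)$ in $L^2$, uniformly in $P$. The same bound then holds for $\|\mathbf\Pi f\|/\sqrt P$. The limit above is continuous in $F$ for the $L^2$ norm, so letting $M\to\infty$ completes the proof. ∎

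### A.6 Proof of Proposition 2

We first show that $\operatorname{codim}V_n(F)\to\infty$ for every nonconstant admissible $F$. As in Appendix A.1, we may assume $F(0)=0$. Choose a finitely supported $\tilde u$ such that $g_t=F(x_t(\tilde u))$ has $g_0\ne0$. Then $g_t\to0$ as $|t|\to\infty$.

Let $u^T$ be $\tilde u$ plus a unit impulse at time $-T$. By (2),
$$R_k(F,u^T)=g_{k-T}+O(\lambda^k),\qquad\text{uniformly in }T\ge0.$$
If $T_1<\dots<T_J$ are large and far apart, the matrix $\big(R_{T_i}(F,u^{T_j})\big)$ is close to $g_0$ times the identity. So the codimension is at least $J$ for $n\ge T_J$.

In Step 2 of Appendix A.2, every finitely supported sequence now counts as small, so analytic continuation is not needed. Each $F\in\mathcal F$ has an order $n$ at which the codimension is at least $K+1$. Take the largest of these orders over the finite cover used in that step. The remaining proofs are unchanged. ∎
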